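# Markov Random C.D.F.'s in Several Dimensions: A Classification under Full Support and Absolute Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify the Markov random c.d.f.'s on a cube of dimension $d\ge2$ which have no fixed atoms, have full support, and have absolutely continuous one- and two-dimensional marginals apart from zero increments. Up to mixing with a random point mass, each is a completely random measure conditioned to have total mass 1, with a Lévy measure that may be infinite near the jump size 1. The classification fails on the line, and it fails if either full support or absolute continuity is dropped.

*Keywords:* set-Markov property; transition system; completely random measure; neutral to the right process; Bayesian nonparametric statistics.

## 1 Introduction

A nonparametric prior is the law of a random probability measure. Since (Ferguson, 1973), two things have been asked of it: a large support and a tractable posterior. On the half-line the neutral to the right priors of (Doksum, 1974) can meet both requirements, and they are described through Lévy measures.

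The Markov priors form a larger conjugate class. In (Balan, 2004) they are defined on a general sample space, by means of the set-Markov property of (Balan, Ivanoff, 2002), and their posteriors are shown to be Markov. On the half-line there are many of them. In (Balan, 2007) they are built from a bounded jump intensity, which may depend almost freely on the time, the current value and the jump size, and their posterior transition systems are studied.

Away from the line a set can be filled in many orders, and the transition system must give the same answer for all of them. To our knowledge the solutions of this consistency problem have not been determined. It has therefore been unclear how much of the freedom of the line survives, and whether the class contains regular priors that are not discrete.

In the present article we solve the problem under three assumptions: there are no fixed atoms, the support is full, and the one- and two-dimensional marginals have densities apart from zero increments. The densities need not be continuous or positive. We prove that in dimension $d\ge 2$ such a Markov prior is a *bridge*, possibly mixed with a random point mass. A bridge is a completely random measure conditioned to have mass 1, in a slightly extended sense explained in Section 2. Thus the prior is discrete, its Markov property does not depend on the order of the coordinates, and its transition system is governed by one Lévy measure. A version of the result holds on every standard Borel space.

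Bridges themselves are familiar. Completely random measures go back to (Kingman, 1967), and the homogeneous ones with a fixed total mass are studied in (Pitman, 2003). What we add is that the Markov property forces this form. The closest characterizations that we know derive the Dirichlet law from the stronger property of neutrality. See (Darroch, Ratcliff, 1971), (Fabius, 1973) and (Geiger, Heckerman, 1997). Our finite-dimensional step resembles the Hammersley–Clifford theorem (Besag, 1974), but here one conditions on a sum, and positivity is a conclusion. A different Markov property for set-indexed processes, not considered here, is studied in (Balança, 2012).

Section 2 introduces the assumptions and the bridges. Section 3 finds the law of a Markov prior on a single grid. Section 4 refines the grid and obtains the classification. Section 5 treats posterior distributions and neutral to the right priors. Two technical lemmas are proved in the appendix.

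## 2 Markov C.D.F.'s and Bridges

Let $X=(0,1]^d$. A *box* is a product of intervals $(s,t]$, and $\mathcal A$ is the algebra of finite unions of boxes. A *lower set* is a finite union of boxes $(0,t]$ with $t\in X$. Let $P$ be a random probability measure on $X$, with c.d.f. $F_t=P((0,t])$. Probability and expectation are denoted by $\mathcal P$ and $\mathcal E$. We call $P$ *Markov* if

**(M)** $P(B_1),\dots,P(B_k)$ is a Markov chain whenever $B_1\subset\dots\subset B_k$ are lower sets.

For $d=1$ this is the usual Markov property of $F$. In general it is implied by the set-Markov property. Our assumptions are the following.

**(A)** The mean measure $\alpha=\mathcal EP$ has no atoms.

**(B)** For lower sets $B\subset B'$, the law of $P(B)$ is absolutely continuous on $(0,1)$, and the law of $(P(B),P(B'))$ is absolutely continuous on $T=\{0<z<z'<1\}$.

**(C)** The law of $P$ has full support in the weak topology.

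Condition (B) allows the events $P(B)=0$, $P(B)=P(B')$ and $P(B')=1$, so it admits priors with finitely many jumps.

Let $\lambda$ be the sum of $\delta_0$ and Lebesgue measure on $[0,1)$. On the simplex $\{y_i\ge0,\ \sum y_i=1\}$, let $\Lambda$ be the measure which gives no mass to the vertices and is Lebesgue measure, in the free coordinates, on every other open face. A law on the simplex has *product form with factors $g_i$* if off the vertices it equals
$$\prod_i g_i(y_i)\,\Lambda(dy).$$
By Fubini's theorem, product form is preserved when coordinates are added in groups. The measure $g\lambda$ of a group is the convolution of the measures $g_i\lambda$ of its members. All convolutions are restricted to $[0,1)$.

We now construct the bridges. The construction works on any standard Borel space $X$, with any algebra $\mathcal A$ of Borel sets that contains a countable family separating points.

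Let $\nu$ be a measure on $X\times(0,1)$ such that
$$\nu(\{x\}\times(0,1))=0\ \text{ for all }x,\qquad \int_{X\times(0,c]}y\,\nu(dx,dy)<\infty\ \text{ for all }c<1.\tag{1}$$
For $c\in[1/2,1)$ let $\xi^c=\sum y\,\delta_x$, summed over a Poisson process on $X\times(0,c]$ with intensity $\nu$. For a Borel set $A$, define a $\sigma$-finite measure $M_A$ on the measures $m$ on $A$ with $m(A)<1$ by
$$M_A=e^{\nu(A\times(1/2,c])}\,\mathrm{Law}(\xi^c|_A)\quad\text{on }\{m(A)\le c\}.$$
These prescriptions agree for different $c$. Let $\mu_A$ be the image of $M_A$ under $m\mapsto m(A)$, and let $M_A^z$ be the conditional law given $m(A)=z$. For disjoint sets, $\mu_{A\cup A'}=\mu_A*\mu_{A'}$. Since $\xi^c$ has no drift, $\mu_A$ charges every neighbourhood of 0.

Suppose that $\mu_A=f_A\lambda$ for every $A\in\mathcal A$. On the set $\Omega_A$ of probability measures with $0<m(A)<1$, put
$$N_A=\int_0^1 f_A(z)f_{X\setminus A}(1-z)\;M_A^z\otimes M_{X\setminus A}^{1-z}\,dz,\tag{2}$$
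where a measure is identified with its two restrictions.

**Proposition 2.1** *There is a unique measure $N$ on the non-Dirac probability measures which equals $N_A$ on $\Omega_A$ for every $A\in\mathcal A$. Under $N$, the masses of any finite partition $(A_i)$ in $\mathcal A$ have product form with factors $f_{A_i}$.*

**Proof:** Take a partition refining $\{A,X\setminus A\}$. Under $M_A$, the masses of the cells in $A$ have law $\bigotimes\mu_{A_i}$, restricted to total mass less than 1. Hence under $N_A$ the masses of all cells have $\Lambda$-density $\prod f_{A_i}$ on the set where the mass of $A$ lies in $(0,1)$. Using common refinements, we see that $N_A=N_{A'}$ on $\Omega_A\cap\Omega_{A'}$. Countably many sets $\Omega_A$ cover the non-Dirac measures, and both claims follow. □

We say that $\nu$ is *admissible for $\mathcal A$* if (1) holds, the densities $f_A$ exist, and the total mass $Z$ of $N$ satisfies $0<Z<\infty$. The law $N/Z$ is the *$\nu$-bridge*. We say that $\nu$ is *positive* if $f_A>0$ a.e. on $(0,1)$ for every nonempty $A\in\mathcal A$.

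When $\nu(X\times(1/2,1))<\infty$, the bridge is the completely random measure with Lévy measure $\nu$, conditioned to have mass 1 and at least two atoms. Multiplying $\nu$ by $e^{\theta y}$ multiplies $M_A$ by a constant times $e^{\theta m(A)}$, so it does not change the bridge.

We shall consider the laws
$$(1-\kappa)\,N/Z+\kappa\,\mathrm{Law}(\delta_\zeta),\tag{3}$$
where $0\le\kappa<1$ and $\zeta$ is a random point with an atomless distribution.

**Proposition 2.2** *Let $\nu$ be admissible and let $P$ have the law (3). Then $P$ is a.s. discrete, and for every $A\in\mathcal A$ its restrictions to $A$ and $X\setminus A$ are independent given $P(A)$. Conditions (M), (A), (B) hold with all sets of $\mathcal A$ in place of lower sets. If $X$ is the cube and $\nu$ is positive, then (C) holds too.*

**Proof:** Discreteness and (A) follow from (1) and (2). The conditional independence is given by (2) when $0<P(A)<1$. Otherwise one of the two restrictions is zero. This implies (M), and (B) follows from the product form. If $\nu$ is positive, the masses of every partition into boxes have full support in the simplex, which gives (C). □

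For positive $\nu$, lower sets $\emptyset\ne B\subset B'\ne X$ and a.e. $z\in(0,1)$, the transition system is
$$Q_{BB'}(z;z+dy)=\frac{f_{X\setminus B'}(1-z-y)}{f_{X\setminus B}(1-z)}\,\mu_{B'\setminus B}(dy),\qquad 0\le y<1-z.\tag{4}$$
The remaining mass is at 1.

**Example 1:** If $\nu=a(dx)\,dy/y$ with $a$ finite, nonzero and atomless, then $f_A(y)\propto y^{a(A)-1}$ when $a(A)>0$. The bridge is the Dirichlet process with parameter $a$.

**Example 2:** Let $\nu=\rho(x,y)\,dx\,dy$ with $\rho$ positive and bounded. The bridge is $\sum_{i\le k}y_i\delta_{x_i}$, where $k\ge2$, $\sum y_i=1$, and $(k,x,y)$ has density proportional to $\prod_i\rho(x_i,y_i)/k!$. This is a multivariate Markov jump c.d.f.

The next two examples show that (C) and (B) are both needed in what follows.

**Example 3:** Put three atoms at independent uniform locations. Give their weights any symmetric density $w$ on the part of the simplex where all $y_i<1/2$. If $0<P(B)<1/2$, then $B$ contains a single atom, of known weight and uniform location. If $1/2<P(B)<1$, the same is true of $X\setminus B$. So (M), (A), (B) hold. But on the open simplex the masses of three cells have a density proportional to $w$, which need not be a product.

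**Example 4:** Take a dense sequence of finitely supported, non-Dirac probability measures. Perturb the $j$-th weight vector by less than $1/j$ in total, so that all sums over proper nonempty subsets, for all $j$ together, are distinct. Choose $j$ with probability $2^{-j}$, and move its atoms independently and uniformly in boxes of diameter less than $1/j$. Mix this prior with that of Example 3.

A value $P(B)\in(0,1)$ now identifies the component. In the $j$-th component it also identifies the atoms that lie in $B$. So (M), (A), (C) hold, but the absolutely continuous part of the law of three cell masses is still proportional to $w$.

## 3 The Distribution on a Grid

Throughout this section $d\ge2$, and $P$ satisfies (M), (B) and (C).

A *grid* is a partition of $X$ into $L^d$ boxes, $L\ge3$, by $L-1$ hyperplanes in each coordinate direction. Its cells are indexed by $\{0,\dots,L-1\}^d$ and ordered coordinatewise. List them as $C_0,\dots,C_k$ by increasing sum of indices, breaking ties lexicographically. Each $B_i=C_0\cup\dots\cup C_i$ is a lower set.

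For $1\le i\le k-2$ the cells $C_i$ and $C_{i+1}$ are incomparable. This is clear if their index sums agree. Otherwise the sums are $r$ and $r+1$, with $1\le r<d(L-1)-1$. The first indices are then $\min(r,L-1)$ and $\max(0,r+1-(d-1)(L-1))$, and the former is larger.

Hence $B_i'=B_{i-1}\cup C_{i+1}$ is also a lower set, and we can pass from $B_{i-1}$ to $B_{i+1}$ in two ways. We compare them using two lemmas, both proved in the appendix.

**Lemma 3.1** *Let $B$ and $B\cup C$ be lower sets made of cells of a grid, where $C\not\subset B$ is a cell that is incomparable with some other cell. Then the density of $(P(B),P(B\cup C))$ is positive a.e. on $T$.*

**Lemma 3.2** *Let $q,\tilde q,q',q''$ be positive measurable functions on $T$ such that*
$$q(z,z+y)\,\tilde q(z+y,z+y+y')=q'(z,z+y')\,q''(z+y',z+y+y')\tag{5}$$
*for a.e. $z,y,y'>0$ with $z+y+y'<1$.*

*(i) There are positive measurable functions on $(0,1)$ with $\tilde q(z,z')=\tilde g(z'-z)h_2(z')/h_1(z)$ a.e.*

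*(ii) For any such representation there are positive measurable $g,h_0,h_1'$ such that, a.e.,*
$$q(z,z')=g(z'-z)\frac{h_1(z')}{h_0(z)},\quad q'(z,z')=\tilde g(z'-z)\frac{h_1'(z')}{h_0(z)},\quad q''(z,z')=g(z'-z)\frac{h_2(z')}{h_1'(z)}.$$

Write $Y_i=P(C_i)$ and $S_i=P(B_i)$, with $S_{-1}=0$. By (B), for $1\le i\le k-1$ the transition from $S_{i-1}=z\in(0,1)$ to $S_i$ has the form
$$r_i(z)\,\delta_z+q_i(z,z')\,dz'+a_i(z)\,\delta_1 .$$
Put $a_k=1$. We use $r_i',q_i',a_i'$ for the transition from $B_{i-1}$ to $B_i'$, and $r_i'',q_i'',a_i''$ for the transition from $B_i'$ to $B_{i+1}$.

By Lemma 3.1, all these transition densities are positive a.e., and so are the densities of their starting points on $(0,1)$. Thus the identities below hold Lebesgue-a.e. For $1\le i\le k-2$ we compute the law of $(S_{i-1},Y_i,Y_{i+1})$ along both routes, one face at a time.

*Case (i): the interior.* Here we get (5) for $q_i,q_{i+1},q_i',q_i''$. Apply Lemma 3.2(i) for $i=k-2$, and then (ii) for $i=k-2,\dots,1$. This gives
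$$q_i=g_i\frac{h_i}{h_{i-1}}\quad(1\le i\le k-1),\qquad q_i'=g_{i+1}\frac{h_i'}{h_{i-1}},\qquad q_i''=g_i\frac{h_{i+1}}{h_i'},\tag{6}$$
with arguments as in the lemma.

*Case (ii): $Y_i=0$ or $Y_{i+1}=0$.* For $z<z'$ we get
$$r_i(z)q_{i+1}(z,z')=q_i'(z,z')r_i''(z'),\qquad q_i(z,z')r_{i+1}(z')=r_i'(z)q_i''(z,z').$$
After substitution of (6), each identity equates a function of $z$ with a function of $z'$. Hence there are constants $p_1,\dots,p_{k-1}\ge0$ such that
$$r_i=p_i\frac{h_i}{h_{i-1}}\quad(1\le i\le k-1),\qquad r_i'=p_{i+1}\frac{h_i'}{h_{i-1}},\qquad r_i''=p_i\frac{h_{i+1}}{h_i'}.\tag{7}$$

*Case (iii): $S_{i-1}=0$.* Let $e_i$ and $e_i'$ be the densities on $(0,1)$ of $\mathcal P(S_{i-1}=0,Y_i\in\cdot)$ and $\mathcal P(S_{i-1}=0,Y_{i+1}\in\cdot)$. Then
$$e_i(y)q_{i+1}(y,y+y')=e_i'(y')q_i''(y',y+y'),\qquad e_{i+1}=e_i'r_i''.$$
The first identity gives $e_i=c_ig_ih_i$ and $e_i'=c_ig_{i+1}h_i'$ for a constant $c_i$. The second gives $e_{i+1}=c_ip_ig_{i+1}h_{i+1}$. Setting $p_0=c_1$ and $g_0=e_0/h_0$, we obtain
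$$e_i=p_0\cdots p_{i-1}\,g_ih_i,\qquad 0\le i\le k-1.\tag{8}$$

*Case (iv): $S_{i+1}=1$.* With $z=1-y-y'$ we get
$$q_i(z,1-y')\,a_{i+1}(1-y')=q_i'(z,1-y)\,a_i''(1-y),\qquad a_i=r_i'a_i''.$$
The first identity gives $(h_ia_{i+1})(1-y)=c_i'g_{i+1}(y)$ and $(h_i'a_i'')(1-y)=c_i'g_i(y)$ for a constant $c_i'$. The second gives $(h_{i-1}a_i)(1-y)=p_{i+1}c_i'g_i(y)$. Setting $p_k=c_{k-2}'$ and $g_k(y)=h_{k-1}(1-y)$, we obtain
$$(h_{j-1}a_j)(1-y)=g_j(y)\,p_{j+1}\cdots p_k,\qquad 1\le j\le k.\tag{9}$$

Now define $g_i(0)=p_i$. Consider a face of the simplex whose first and last positive coordinates are $i<j$. By (M), the density of $(Y_0,\dots,Y_k)$ on this face is the product of $e_i$, the intermediate transitions, and $a_j$. By (6)–(9) the functions $h_l$ cancel, leaving $\prod_lg_l(y_l)$. This is the main assertion of our first theorem.

**Theorem 3.3** *Let $d\ge2$ and assume (M), (B), (C). The masses of the cells of any grid have product form, with factors $g_i$ that are positive on $(0,1)$ and integrable on $(0,c]$ for every $c<1$. Any other factors that are positive on $(0,1)$ have the form $c_ie^{\theta y}g_i(y)$, $\lambda$-a.e.*

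**Proof:** It remains to check integrability and uniqueness. The ordinary convolution of the functions $\min(g_l,1)$, $l\ne i$, is continuous and positive on $(0,1]$. It is therefore bounded below on $[1-c,1]$. As the open simplex has probability at most 1, we get $\int_0^cg_i<\infty$.

For uniqueness, fix all but three coordinates at generic small values. Apply Lemma A.1 to the logarithms of the ratios of the factors. This gives the claim on $(0,1)$. The faces with one zero coordinate give it at 0. □

## 4 The Classification

We now assume (A) as well. Choose grids $\mathcal D_1,\mathcal D_2,\dots$, each refining the previous one, with mesh tending to 0 and with $\alpha$-null dividing hyperplanes. Let $\mathcal A_0$ be the algebra that they generate.

*Step 1: consistent factors.* Grouping the factors of $\mathcal D_{n+1}$ gives factors for $\mathcal D_n$. By the uniqueness in Theorem 3.3, we can multiply the former by constants and by a common exponential so that grouping gives exactly the factors already chosen for $\mathcal D_n$.

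By induction we obtain measures $\sigma_A=g_A\lambda$ for $A\in\mathcal A_0$. They satisfy $\sigma_{A\cup A'}=\sigma_A*\sigma_{A'}$ for disjoint sets, and every partition in $\mathcal A_0$ has product form with factors $g_A$.

*Step 2: the Lévy measure.* Put $\hat\sigma_C=\sigma_C/\sigma_C([0,1/2])$. Let $A\in\mathcal D_1$, and let $C\subset A$ be a cell of $\mathcal D_n$. Fix $b>0$ and $t\in(0,1/2]$ with $b+t<1$, and set
$$W=\frac{1\{0<P(A)\le b+t\}}{g_{X\setminus A}(1-P(A))}.$$
The product form gives $\mathcal EW=\sigma_A((0,b+t])<\infty$ and
$$\mathcal E[WP(C)]=\iint_{y+u\le b+t}y\,\sigma_C(dy)\,\sigma_{A\setminus C}(du)\ \ge\ \sigma_{A\setminus C}([0,t])\int_{[0,b]}y\,\sigma_C(dy).$$
Since $\sigma_A([0,t])\le\sigma_C([0,1/2])\,\sigma_{A\setminus C}([0,t])$, it follows that
$$\int_{[0,b]}y\,\hat\sigma_C(dy)\le\frac{\mathcal E[WP(C)]}{\sigma_A([0,t])}=:\beta(C).\tag{10}$$
As $A$ ranges over $\mathcal D_1$, the right side defines a finite measure $\beta\ll\alpha$ on $X$ that does not depend on $n$. By (A), $\max_{C\in\mathcal D_n}\beta(C)\to0$.

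Let $x_C$ be the centre of $C$, and consider the measures
$$K_n=\sum_{C\in\mathcal D_n}\delta_{x_C}(dx)\,y\,\hat\sigma_C(dy)\quad\text{on }[0,1]^d\times[0,1).$$
By (10) a subsequence converges vaguely to a measure $K$, with $K(\cdot\times[0,b))\le\beta$. So the $x$-marginal of $K$ is carried by $X$, and it charges neither points nor dividing hyperplanes.

The sum of (10) over $C\subset A$ is at most $(b+t)\sigma_A([0,b+t])/\sigma_A([0,t])$. Letting $b\to0$ and then $t\to0$ shows that $K(X\times\{0\})=0$. Therefore
$$\nu(dx,dy):=y^{-1}K(dx,dy)$$
satisfies (1).

*Step 3: identification of the factors.* Fix a nonempty $A\in\mathcal A_0$, and $c\in(1/2,1)$ with $K(X\times\{c\})=0$. For the cells $C\subset A$ of $\mathcal D_n$, take independent variables $V_C$ whose laws are the normalized restrictions of $\sigma_C$ to $[0,c]$.

By (10), $\hat\sigma_C([0,c])\to1$ and $\mathcal EV_C\to0$, uniformly in $C$. Hence, along the subsequence and for $s>0$,
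$$-\log\mathcal Ee^{-s\sum V_C}=(1+o(1))\int_{A\times[0,c]}\frac{1-e^{-sy}}{y}\,dK_n\longrightarrow\int_{A\times(0,c]}(1-e^{-sy})\,d\nu .$$
So $\sum V_C$ converges in law to $\xi^c(A)$.

On $[0,c)$ the law of $\sum V_C$ is a multiple of $\sigma_A$ for every $n$, and the limit law is a nonzero multiple of $\mu_A$. Letting $c\uparrow1$ gives $\sigma_A=t_A\mu_A$ with $0<t_A<\infty$. The convolution identities show that $t_{A\cup A'}=t_At_{A'}$ for disjoint sets.

Now apply Proposition 2.1 to $\mathcal A_0$. The law of $P$ equals $t_XN$ on every $\Omega_A$, and hence on all non-Dirac measures. These have positive probability by (C). Thus $\nu$ is admissible and positive for $\mathcal A_0$, and $P$ has the law (3). The point $\zeta$ has no atoms by (A).

*Step 4: larger algebras.* Let $\mathcal A'\supset\mathcal A_0$ be an algebra of Borel sets such that $P(B)$ has an absolutely continuous law on $(0,1)$ for every $B\in\mathcal A'$. Suppose first that $B\subset A$, where $A\in\mathcal A_0$ and $\emptyset\ne A\ne X$. On $\{0<P(A)<1\}$, the pair $(P(B),P(A\setminus B))$ has a law proportional to
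$$f_{X\setminus A}(1-y-u)\,\mu_B(dy)\,\mu_{A\setminus B}(du).$$
The first factor is positive, and $\mu_{A\setminus B}$ charges every neighbourhood of 0. So on $(0,1)$ the measure $\mu_B$ is absolutely continuous with respect to the law of $P(B)$. Hence $\mu_B\ll\lambda$.

For a general $B\in\mathcal A'$, convolve the measures of $B\cap A$ and $B\setminus A$. It follows that $\nu$ is admissible for $\mathcal A'$, with the same $N$.

By Theorem 3.3 this applies to $\mathcal A'=\mathcal A$. Every nonempty $B\in\mathcal A$ contains a cell $C$ of some $\mathcal D_n$, and $\mu_B=\mu_C*\mu_{B\setminus C}$. So $\nu$ is also positive for $\mathcal A$.

*Step 5: uniqueness.* Suppose that two positive admissible measures give the same bridge. By Theorem 3.3, after multiplying one of them by some $e^{\theta y}$, their measures $\mu_A$ are proportional for every $A\in\mathcal A$. The same $\theta$ serves for all grids, by common refinement. Differentiating the Laplace transform of $\xi^c(A)$ gives
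$$y\,\mu_A(dy)=(k_A*\mu_A)(dy)\ \text{ on }[0,1),\qquad k_A(dy):=y\,\nu(A\times dy).\tag{11}$$
Titchmarsh's theorem states that the left endpoints of the supports of compactly supported signed measures add under convolution (Theorem 4.3.3 of Hörmander, 1990). Apply it to the restrictions to $[0,c]$. As $0\in\operatorname{supp}\mu_A$, equation (11) determines $k_A$.

Together with Proposition 2.2, these steps prove the main result.

**Theorem 4.1** *Let $d\ge2$. A random probability measure $P$ on $(0,1]^d$ satisfies (M), (A), (B), (C) if and only if its law has the form (3) with $\nu$ admissible and positive. The measure $\nu$ is unique up to multiplication by $e^{\theta y}$, $\theta\in\mathbb R$.*

*In that case $P$ is a.s. discrete and its transition system is given by (4). Moreover, its restrictions to $A$ and $X\setminus A$ are independent given $P(A)$ for every finite union of boxes $A$.*

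**Remark:** The discreteness assertion extends that of (Blackwell, 1973) from the Dirichlet process to this class. Examples 3 and 4 show that even Theorem 3.3 fails without (C) or without (B). Priors with fixed atoms, and lattice-valued priors such as empirical measures, are outside our assumptions.

We turn to the abstract sample spaces for which Markov priors were first defined.

**Theorem 4.2** *Let $P$ be a random probability measure on a standard Borel space $(X,\mathcal B)$. Assume (A), and assume (M) and (B) for all Borel sets. Suppose that the masses of every finite partition into sets of positive $\alpha$-measure have full support in the simplex. Then $P$ has a law (3) with $\nu$ admissible for $\mathcal B$. Conversely, every such law satisfies (M), (A), (B) for all Borel sets.*

**Proof:** Any two standard Borel spaces with atomless probability measures are isomorphic (Theorem 17.41 of Kechris, 1995). So we may take $(X,\alpha)$ to be the square with Lebesgue measure. Apply Theorem 4.1, and then Step 4 with $\mathcal A'=\mathcal B$. The converse is Proposition 2.2. □

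## 5 Posterior Distributions and Neutrality

We return to the cube. Because of Theorem 4.1, the posterior can be computed by Palm calculus, as is done for normalized random measures in (James, Lijoi, Prünster, 2009). For simplicity we take $\kappa=0$.

Write $\nu=\gamma(dx)\nu_x(dy)$ with $\gamma$ finite and atomless. Suppose that a sample from $P$ has distinct values $x_1,\dots,x_j$, with multiplicities $n_1,\dots,n_j$. Let $\mu_A^*$ be the convolution of $\mu_A$ with the measures $y^{n_l}\nu_{x_l}(dy)$ for which $x_l\in A$.

**Corollary 5.1** *Let $P$ be a $\nu$-bridge with $\nu$ positive. Assume either that every $\nu_x$ is absolutely continuous, or that $f_A(0)=0$ for all nonempty $A\in\mathcal A$. Then $\mu_A^*=f_A^*\lambda$ for some $f_A^*$. For any finite partition $(A_i)$ in $\mathcal A$ and almost every sample, the posterior law of the cell masses off the vertices is*
$$\frac1{Z^*}\prod_if_{A_i}^*(y_i)\,\Lambda(dy),\qquad Z^*=\lim_n\int\prod_{C\in\mathcal D_n}f_C^*\,d\Lambda .$$
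*In particular, the posterior transition system is (4) with $\mu^*,f^*$ in place of $\mu,f$.*

**Proof:** Either assumption gives $\mu_A^*\ll\lambda$. Given cell masses $(y_i)$ off the vertices, the restrictions of $P$ to the cells are independent with laws $M_{A_i}^{y_i}$. This is seen from the product form on finer partitions.

Fix the pattern of ties. Given $P$, the distinct values run over tuples of distinct atoms, with weight $\prod_lP(\{x_l\})^{n_l}$. The multivariate Mecke formula (Theorem 4.4 of Last, Penrose, 2017) replaces a sum over distinct Poisson points by an integral over added points with intensity $\nu$.

Apply this formula in each cell. The cell masses and the distinct values then have joint density $Z^{-1}\prod_if^*_{A_i}(y_i)$ with respect to $\Lambda\otimes\gamma^{\otimes j}$, off the vertices. Since $P$ is a.s. not a point mass, letting the partition run through $\mathcal D_n$ shows that the values have marginal density $Z^*/Z$. Bayes' formula completes the proof. □

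Following Doksum's definition, call $P$ *neutral to the right* if, for all lower sets $B_1\subset\dots\subset B_k$, the vector $(1-P(B_j))_j$ has the law of $(V_1\cdots V_j)_j$ for independent $V_j\in[0,1]$. This implies (M).

**Corollary 5.2** *Let $d\ge2$. A neutral to the right prior satisfying (A), (B), (C) is a Dirichlet process.*

**Proof:** We use the reduction to Pexider's equation from (Ger, Misiewicz, Wesołowski, 2013). In the notation of Section 3, take $C=C_i$ with $1\le i\le k-1$, and $D=X\setminus B_i$. By (4) and neutrality,
$$\frac{(y+u)f_C(y)f_D(u)}{f_{C\cup D}(y+u)}$$
is a.e. a function of $u/(y+u)$. Compare its values at $(y,u)$ and $(ty,tu)$, where $0<t<1$. Lemma A.1 gives
$$\log f_E(ty)-\log f_E(y)=\theta(t)y+b_E(t)\ \text{ a.e.},\qquad E=C,\ D,\ C\cup D.$$
Iterating, $\theta(tt')=t'\theta(t)+\theta(t')$ and $b_E(tt')=b_E(t)+b_E(t')$. Symmetry in $t,t'$ gives $\theta(t)=(t-1)\theta$ for a constant $\theta$. Measurability gives $b_E(t)=(a_E-1)\log t$. Hence $f_E(y)\propto y^{a_E-1}e^{\theta y}$ on $(0,1)$, and $a_E>0$ by integrability.

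The identity $\mu_{C\cup D}=\mu_C*\mu_D$ now forces $f_C(0)=f_D(0)=0$, since otherwise two different powers of $y$ would occur. The constant $\theta$ is the same for consecutive $i$, and by convolution it is the same for all grids $\mathcal D_n$. We may take $\theta=0$. Then (11) gives $\nu(C\times dy)=a_C\,dy/y$.

The cells considered cover $X$ except for the point $(1,\dots,1)$. So $\nu=a(dx)\,dy/y$, and the bridge is a Dirichlet process.

Finally, the chain cannot move from $S_{i-1}\in(0,1)$ to $S_i=1$. By neutrality it cannot do so from 0 either. Thus $\kappa\,\mathcal P(\zeta\in C)=0$ for all these cells, and $\kappa=0$. □

**Remark:** This proof uses $d\ge2$ only through Theorem 4.1. On the line, let $F_t=1-e^{-G(t/(1-t))}$ for $t<1$, where $G$ is a gamma process. This prior is neutral to the right and satisfies (A)–(C), but it is not a Dirichlet process. So Theorem 4.1 is false for $d=1$.

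## A Appendix

We begin with a standard fact about Pexider's equation.

**Lemma A.1** *Suppose that $f,g,h$ are measurable and $f(u)+g(v)=h(u+v)$ a.e. on an open convex set. Then on the corresponding intervals they are a.e. affine, with a common slope.*

**Proof:** Locally, $f(u)=h(u+V)-g(V)$ a.s. for a.e. $u$, where $V$ is uniform on a small interval. The right side is tight, uniformly in $u$. So $f$ is locally essentially bounded. The same holds for $g$, and hence for $h$. In the sense of distributions $f'(u)=h'(u+v)=g'(v)$, so these derivatives equal one constant. □

For a Borel set $E_{ij}\subset\mathbb R^2$, we also write $E_{ij}$ for the set of points of the hyperplane $u_1+\dots+u_4=0$ with $(u_i,u_j)\in E_{ij}$.

**Lemma A.2** *Suppose that $E_{12}\cap E_{34}$ and $E_{13}\cap E_{24}$ agree a.e. near 0 and have Lebesgue density 1 at 0. Then, as $\eta\to0$, there are sets $G_i\subset(-\eta,\eta)$ of measure $2\eta-o(\eta)$ such that $G_1\times G_2\subset E_{12}$ and $G_3\times G_4\subset E_{34}$ up to null sets.*

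**Proof:** Let $H$ be the set of points with all $|u_i|<5\eta$ that miss at least one of the four sets. Its volume is $o(\eta^3)$. Let $G_i$ consist of those $|u_i|<\eta$ at which the section of $H$ has area less than $\eta^2$. By Markov's inequality, $G_i$ has the stated measure.

Let $u_i\in G_i$, and let $\{i,j\}$ be one of the four pairs. If $|u_j|<3\eta$ and the pair lies outside $E_{ij}$, then the section of $H$ contains a whole segment of length $2\eta$. So these $u_j$ have measure at most $\eta/2$.

Therefore, for $(u_1,u_2)\in G_1\times G_2$, the point $u$ lies in $E_{13}\cap E_{24}$ for a set of $u_3\in(-\eta,\eta)$ of measure at least $\eta$. By Fubini's theorem, a.e. such pair lies in $E_{12}$. The other inclusion is symmetric. □

**Proof of Lemma 3.1:** Put $R_1=B$, $R_2=C$ and $R_3=X\setminus(B\cup C)$. We first find incomparable cells in these three regions.

Let $C'$ be incomparable with $C$. Relabel the coordinates so that $C$ has the smaller first index and the larger second index. If $C'\subset R_3$, let $C''\subset R_1$ be the cell preceding $C$ in the second direction. If $C'\subset R_1$, let $C''\subset R_3$ be the cell following $C$ in the first direction. In both cases there are interior points of $C,C'',C'$ whose first coordinates strictly increase and whose second coordinates strictly decrease.

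A sufficiently fine refinement of the grid therefore has eleven pairwise incomparable cells
$$b_1,c_1,c_2,c_3\subset R_1,\qquad b_2,c_4,c_5\subset R_2,\qquad b_3,c_6,c_7,c_8\subset R_3.$$
List the cells of this refinement compatibly with their order, as follows. First come those that are not above or equal to any of the eleven. Then come $b_1,b_2,b_3,c_1,\dots,c_8$, and then the rest. By (M), the partial sums of the masses form a Markov chain, and they still do if some $c_j,c_{j+1}$ are exchanged.

Let $Z_0$ be the mass listed before $c_1$, and put $Z_j=Z_{j-1}+P(c_j)$. Let $m_j$ be the density of $Z_j$ on $(0,1)$. In this proof $q_j$ is the transition density on $T$ from $Z_{j-1}$ to $Z_j$.

For $j=1,3,5,7$, the vector $(Z_{j-1},P(c_j),P(c_{j+1}),1-Z_{j+1})$ has on the open simplex the density
$$\pi_j(y)=m_{j-1}(y_1)\,q_j(y_1,y_1+y_2)\cdot q_{j+1}(1-y_3-y_4,1-y_4).$$
This is a function of $(y_1,y_2)$ times a function of $(y_3,y_4)$. Exchanging the two cells shows that it is also a function of $(y_1,y_3)$ times a function of $(y_2,y_4)$.

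Fix $(s,s')\in T$. Choose a strictly positive probability vector $x^*$ of cell masses that gives $R_1$ the mass $s$ and $R_1\cup R_2$ the mass $s'$. For almost every strictly positive vector under the law of $P$, the four vectors above are density points of the sets $\{\pi_j>0\}$. By (C) there is such a vector $x$ arbitrarily close to $x^*$. Let $z_j$ be the value of $Z_j$ at $x$, and put $I_j=(z_j-\eta/2,z_j+\eta/2)$.

Apply Lemma A.2 to the positivity sets of the factors of $\pi_j$. For odd $j$, uniformly for a.e. $z\in I_j$, it gives two conclusions:

- $m_{j-1}(u)q_j(u,z)>0$ for all $u\in I_{j-1}$ outside a set of measure $o(\eta)$;
- $q_{j+1}(z,v)>0$ for all $v\in I_{j+1}$ outside a set of measure $o(\eta)$.

Fix $\eta$ small and integrate out $Z_0,Z_2,Z_4,Z_6$. It follows that $(Z_1,Z_3,Z_5,Z_7)$ has an a.e. positive density on $I_1\times I_3\times I_5\times I_7$.

Let $G=c_2\cup\dots\cup c_7$, and condition on the masses of all cells outside $G$. By the Markov property, the conditional law of $(Z_3,Z_5)$ depends only on $(Z_1,Z_7)$. By (B) and the last paragraph, it has an a.e. positive density on $I_3\times I_5$, almost surely on the event $(Z_1,Z_7)\in I_1\times I_7$. Moreover,
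$$P(R_1)=Z_3+P(R_1\setminus G)-Z_1,\qquad P(R_1\cup R_2)=Z_5+P((R_1\cup R_2)\setminus G)-Z_1.\tag{12}$$

Since $x$ is close to $x^*$, we can redistribute its mass among $b_1,b_2,b_3$ to get a positive vector $x'$ for which the two masses in (12) are exactly $s$ and $s'$. This does not change any $z_j$. By (C), with positive probability the masses outside $G$ are as close as we wish to those of $x'$.

On such an event, (12) shows that the conditional density of $(P(R_1),P(R_1\cup R_2))$ is a.e. positive on the square with centre $(s,s')$ and side $\eta/2$. Hence so is the unconditional density. As $(s,s')$ was arbitrary, the lemma follows. □

The difference equation in the next proof is related to those of (Laczkovich, 1980) and (Austin, 2013). We need a local, almost everywhere version, and we prove it directly.

**Proof of Lemma 3.2:** (i) Put $\varphi(u,v)=\log\tilde q(u,u+v)$ on $D=\{u,v>0,\ u+v<1\}$. We must show that $\varphi$ is a sum of functions of $u$, $v$ and $u+v$.

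Take logarithms in (5), then a difference with step $s$ in $y$ and a difference with step $t$ in $y'$. The terms with $q$ and $q'$ disappear. The term with $q''$ is unchanged when $(z,y')$ is replaced by $(z+r,y'-r)$. Hence
$$\Delta_{(s,0)}\Delta_{(0,t)}\Delta_{(r,-r)}\varphi(u,v)=0\tag{13}$$
for a.e. $(u,v,s,t,r)$ with $(u,v)$ near any given point of $D$ and $s,t,r$ small.

Move the origin to this point. Let $U,V,R$ be independent and uniform on $(-\eta,\eta)$, with $\eta$ small. Use (13) with $s=U-u$, $t=V-v$ and $r=R-u$. For a.e. $(u,v)\in(-\eta,\eta)^2$ we get, almost surely,
$$\begin{aligned}&\varphi(u,v)-\varphi(u,V)-\varphi(U,v)-\varphi(R,u+v-R)\\&\quad=\varphi(U+R-u,V-R+u)-\varphi(U,V)-\varphi(U+R-u,u+v-R)-\varphi(R,V-R+u).\end{aligned}$$
Each of the four points on the right lies in $(-3\eta,3\eta)^2$ and has density at most $(2\eta)^{-2}$. So there is a constant $J$, independent of $(u,v)$, that bounds the absolute value of the right side with probability greater than $7/8$.

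Let $\ell_1(u),\ell_2(v),\ell_3(u+v)$ be the smallest medians of $\varphi(u,V)$, $\varphi(U,v)$ and $\varphi(R,u+v-R)$. They are measurable. The three variables are independent. So with probability at least $1/8$ all of them are at least their medians, and with probability at least $1/8$ all of them are at most their medians. Therefore
$$\varphi_0:=\varphi-\ell_1(u)-\ell_2(v)-\ell_3(u+v)$$
satisfies $|\varphi_0|\le J$ a.e. on the square.

The function $\varphi_0$ also satisfies (13). Hence $\partial_u\partial_v(\partial_u-\partial_v)\varphi_0=0$ in the sense of distributions, and
$$\varphi_0=H_1(u)+H_2(v)+H_3(u+v)$$
for some distributions $H_i$. Integrating in $v$ against a test function of integral 1 shows that $H_1$ is a bounded function plus a smooth one. In the same way $H_2$ is a function, and then so is $H_3$. Thus $\varphi$ has the required form near every point of $D$.

By Lemma A.1, the three local summands are unique up to affine functions. The sections of $D$ on which $u$, $v$ or $u+v$ is constant are connected. So, modulo affine functions, the germ of each summand depends only on the value of its own argument. These germs glue to three measurable functions on $(0,1)$. Their sum differs from $\varphi$ by a locally affine function on $D$. This function is affine and can be absorbed into the summands, which proves (i).

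(ii) Put $u=z+y'$ and
$$\psi(z,y)=\frac{q(z,z+y)}{h_1(z+y)},\qquad \chi(u,y)=\frac{q''(u,u+y)}{h_2(u+y)}.$$
Then (5) becomes
$$\psi(z,y)=\frac{q'(z,u)}{\tilde g(u-z)}\,\chi(u,y)\qquad\text{for a.e. }0<z<u<1-y.\tag{14}$$
Hence $\psi(z,y)/\psi(z,\bar y)=\chi(u,y)/\chi(u,\bar y)$ for a.e. $z<u<1-\max(y,\bar y)$. Both ratios therefore equal a function $\omega(y,\bar y)$ alone.

This function satisfies $\omega(y,\bar y)\,\omega(\bar y,\hat y)=\omega(y,\hat y)$ a.e. Fixing a generic $\hat y$ gives $\omega(y,\bar y)=g(y)/g(\bar y)$. Thus $\psi(z,y)=g(y)/h_0(z)$ and $\chi(u,y)=g(y)/h_1'(u)$ for positive measurable $h_0,h_1'$. These are the formulas for $q$ and $q''$, and (14) gives the formula for $q'$. □

## References

[1] Austin, T., 2013. Partial difference equations over compact Abelian groups, I: modules of solutions, arXiv:1305.7269.

[2] Balan, R.M., 2004. Q-Markov random probability measures and their posterior distributions, Stochastic Process. Appl. 109 296–316.

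[3] Balan, R.M., 2007. Markov jump random c.d.f.'s and their posterior distributions, Stochastic Process. Appl. 117 359–374 (preprint dated May 2004).

[4] Balan, R.M., Ivanoff, B.G., 2002. A Markov property for set-indexed processes, J. Theoret. Probab. 15 553–588.

[5] Balança, P., 2012. An increment type set-indexed Markov property, arXiv:1207.6568.

[6] Besag, J., 1974. Spatial interaction and the statistical analysis of lattice systems, J. Roy. Statist. Soc. B 36 192–236.

[7] Blackwell, D., 1973. Discreteness of Ferguson selections, Ann. Statist. 1 356–358.

[8] Darroch, J.N., Ratcliff, D., 1971. A characterization of the Dirichlet distribution, J. Amer. Statist. Assoc. 66 641–643.

[9] Doksum, K., 1974. Tailfree and neutral random probabilities and their posterior distributions, Ann. Probab. 2 183–201.

[10] Fabius, J., 1973. Two characterizations of the Dirichlet distribution, Ann. Statist. 1 583–587.

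[11] Ferguson, T.S., 1973. A Bayesian analysis of some nonparametric problems, Ann. Statist. 1 209–230.

[12] Geiger, D., Heckerman, D., 1997. A characterization of the Dirichlet distribution through global and local parameter independence, Ann. Statist. 25 1344–1369.

[13] Ger, R., Misiewicz, J., Wesołowski, J., 2013. The Lukacs theorem and the Olkin–Baker equation, J. Math. Anal. Appl. 399 599–607.

[14] Hörmander, L., 1990. The Analysis of Linear Partial Differential Operators I, Second Edition, Springer, Berlin.

[15] James, L.F., Lijoi, A., Prünster, I., 2009. Posterior analysis for normalized random measures with independent increments, Scand. J. Statist. 36 76–97.

[16] Kechris, A.S., 1995. Classical Descriptive Set Theory, Springer, New York.

[17] Kingman, J.F.C., 1967. Completely random measures, Pacific J. Math. 21 59–78.

[18] Laczkovich, M., 1980. Functions with measurable differences, Acta Math. Acad. Sci. Hungar. 35 217–235.

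[19] Last, G., Penrose, M., 2017. Lectures on the Poisson Process, Cambridge University Press, Cambridge.

[20] Pitman, J., 2003. Poisson–Kingman partitions, in: Science and Statistics: A Festschrift for Terry Speed, IMS Lecture Notes Monogr. Ser. 40 1–34.
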